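# A short proof of the potential-update theorem for manufacturing network flows

Claude

*Autonomous unpublished manuscript*

**Abstract** Venkateshan, Mathur and Ballou (2007) developed a network-simplex-based method for manufacturing networks. Their main algorithmic theorem states that, after a pivot, the node potentials can be found by a three-step procedure on the generalized tree itself, even when the update feeds back to a predecessor of a stem node. We give a short, self-contained proof that is valid for every pivot. The earlier argument assumes that a trial value at the first stem node determines the other potentials by substitution. In that case our procedure takes linear time and needs one sweep and one shift. In general it needs $s\le J+1$ sweeps and $O(s^2N)$ operations on a network with $N$ nodes and $J$ assemblers. An example shows that the assumption can fail.

**Keywords** Network flows · Manufacturing networks · Network-simplex method · Node potentials

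## 1 Introduction

The network-simplex method owes much of its speed to the way it updates node potentials. Deleting the leaving arc detaches a subtree, and the potentials of that subtree are shifted by a constant (Ahuja et al. 1993).

Fang and Qi (2003) introduced manufacturing networks, in which components are assembled in fixed proportions. Venkateshan et al. (2007) represented the bases of such networks by *generalized trees*, or g-trees. In a g-tree, a change of potential can pass through assembly operations and return to its starting point. Their Theorem 3 states that a three-step procedure on the g-tree finds the new potentials in spite of this. Its proof rests on root indices, an invariant established by induction over the pivots (their Lemma 3), and separate rules for three ways of crossing an assembly. It ends by interpolating between two trial updates.

Related models have a longer history. Koene (1983) studied processing networks, and Cambini et al. (1997), whose setting is closest to ours, studied flows on hypergraphs. Calvete (2003) and Kaul and Rumpf (2021) treated other linear dependencies between arcs. Methods of this kind supplement a tree or forest with an auxiliary matrix.

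We show that the ordinary subtree argument carries over once the constant shift is replaced by a weighted one. The weights need only be nonzero and preserve the equations of the arcs that stay in the basis. Neither the costs nor the equation of the entering arc are used to find them, so feedback through that arc needs no special treatment. The results are the following.

1. We prove the three-step theorem for every pivot (Theorem 2). The proof uses no root indices, crossing rules or interpolation, and no auxiliary matrix is kept between pivots. The procedure takes linear time when every feedback loop among the updated nodes passes through the first stem node, which is the case covered by the earlier argument. We do not claim linear time otherwise.
2. As a by-product, we obtain the correspondence between bases and g-trees, Theorem 2 of Venkateshan et al. (2007), under an explicit reading of their informal definition (Theorem 1). The first result does not depend on it.

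The tools are classical. Reading a matching off a nonzero determinant goes back to Frobenius and König. Breaking loops by freeing some variables is *tearing* (Steward 1965; see also Wang et al. 2022). Our second step is Gaussian elimination on node labels, and our third is the usual dual update of the simplex method. Our contribution is to combine them into a short proof that also closes a gap in the earlier one.

Section 2 fixes the model and Sect. 3 describes its bases. Section 4 proves the main theorem, and Sect. 5 works through an example.

## 2 Model

We use the network of Venkateshan et al. (2007). There are $P$ components and $J$ assemblers. One unit of end-product requires $a_p>0$ units of component $p$. The set $V$ consists of the following $N$ nodes:

- $r_p$, the source of component $p$;
- $S_k$, a supplier of component $R(k)$;
- $A_jr_p$ and $B_jr_p$, where component $p$ reaches assembler $j$ and is consumed;
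- $A_j$, the outlet of assembler $j$;
- $C_i$, a customer.

The problem is to minimize a linear cost $\sum_g c_gz_g$, subject to bounds on the arc flows $z_g$ and one balance equation for each node of $V$. There is also a root node $0$, which has no equation.

The *ordinary arcs* are $(0,r_p)$, $(r_{R(k)},S_k)$, $(S_k,A_jr_{R(k)})$, $(A_jr_p,B_jr_p)$ and $(A_j,C_i)$, together with artificial arcs between $0$ and the nodes $S_k$, $A_jr_p$, $A_j$, $C_i$. The column of an ordinary arc has $-1$ at its tail and $+1$ at its head, with no entry for node $0$. The column of the *assembly arc* $h_j=(AF_j,A_j)$ has $+1$ at $A_j$ and $-a_p$ at each $B_jr_p$. Here $AF_j$ only names the tail of $h_j$ and has no equation.

An arc *meets* $v\in V$ if its column is nonzero in row $v$. A *basis* is a set of $N$ arcs with independent columns. These columns have at most $2N+JP\le 3N$ nonzero entries in all.

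A *potential* is a vector $u\in\mathbb R^V$, extended by $u_0=0$ and $u_{AF_j}=\sum_p a_pu_{B_jr_p}$. Its *tension* on an arc $g=(k,l)$ is
$$\Delta_g u=u_l-u_k,$$
which is the product of $u$ with the column of $g$. The complementary slackness conditions for a basis $T$ are
$$\Delta_g u=c_g\qquad\text{for all } g\in T. \tag{1}$$
Since the basis matrix is nonsingular, (1) has a unique solution, and
$$\Delta_g w=0\ \text{ for all } g\in T\quad\Longrightarrow\quad w=0. \tag{2}$$

A *pivot* replaces $T$ by a basis $T'=T-f+e$, where $e$ is the entering arc and $f\ne e$ is the leaving arc. An iteration that only moves an arc between its bounds changes no potential.

## 3 Graph-theoretic properties of bases

A *predecessor map* for a set $T$ of arcs is a one-to-one map $\pi:V\to T$ such that $\pi(v)$ meets $v$ for every $v$. The other nodes met by $\pi(v)$ are the *predecessors* of $v$. Iterating this relation defines *ancestors* and *descendants*, and a directed cycle of the relation is a *loop*. In terms of the indices of Venkateshan et al. (2007), $\pi(v)$ is the arc joining $v$ to $\operatorname{pred}(v)$, and it is $h_j$ when $\operatorname{pred}(v)=AF_j$.

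Let $X$ consist of a node and all its descendants. Directly from the definition,
$$v\notin X\quad\Longrightarrow\quad \pi(v)\text{ meets no node of }X. \tag{3}$$

**Lemma 1** *Every basis has a predecessor map. After a pivot, the map can be updated in $O(N)$ time by reversing one path.*

*Proof* A nonzero term in the expansion of the basis determinant gives a predecessor map $\pi$.

Let $\pi(t)=f$, and let $X$ consist of $t$ and its descendants. By (3), only $|X|-1$ arcs of $T-f$ meet $X$. The rows of $T'$ indexed by $X$ are independent, so $e$ meets some $\ell\in X$. A search from $t$ finds a path $t=v_0,v_1,\dots,v_m=\ell$ in which each node is a predecessor of the next. Set $\pi'(v_{i-1})=\pi(v_i)$ for $1\le i\le m$, set $\pi'(\ell)=e$, and let $\pi'=\pi$ elsewhere. This is a predecessor map for $T'$. ∎

The reversed path is the *stem*, and $\ell$ is its first node. Under $\pi'$ the other stem nodes descend from $\ell$. Thus the stem and its descendants are exactly $\ell$ and its descendants.

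A g-tree is described in the earlier paper as a connected graph without a cycle along which flow can be augmented. We make the two conditions precise as follows. Section 5 shows why connectivity needs care.

**Definition** A set of arcs is a *g-tree* if

1. it carries no nonzero circulation, that is, no nonzero signed flow with zero balance at every node of $V$; and
2. it has a predecessor map $\pi$ under which every node is, or descends from, a node $v$ whose arc $\pi(v)$ has $0$ as an end.

The $P$ nodes $B_jr_p$ receive distinct arcs. Hence a g-tree contains at least $P$ of the $P+1$ arcs of each assembly, as the original definition requires.

**Theorem 1** *With this definition, a set of arcs is a basis if and only if it is a g-tree.*

*Proof* A g-tree has independent columns by condition 1 and at least $N$ arcs by condition 2, so it is a basis.

Conversely, a basis satisfies condition 1 and has a predecessor map $\pi$. Let $X$ consist of a node and its ancestors. The $|X|$ independent columns of $\pi(X)$ vanish outside $X$, so they span $\mathbb R^X$. Let $y$ equal $\sum_pa_p$ at the nodes $A_j$ and $C_i$, and $1$ elsewhere in $V$. Since $y$ is nonzero on $X$, it has nonzero tension on some arc of $\pi(X)$. But $y$ has zero tension on every arc that does not have $0$ as an end. This gives condition 2. ∎

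## 4 Updating the node potentials

### 4.1 The three steps

Consider a pivot $T'=T-f+e$, and let $u$ satisfy (1) for $T$. Let $\pi'$ be any predecessor map for $T'$, and let $\pi'(\ell)=e$. Write $D$ for the set consisting of $\ell$ and its descendants.

List $D$ in any order that begins with $\ell$. A node of $D$ is a *seed* if it is $\ell$ or if one of its predecessors comes later in the list. Let $s$ be the number of seeds.

- **Step 1 (sweep).** For each seed $b$, build a potential $w^b$. Put $1$ at $b$, and $0$ at the other seeds and outside $D$. Then visit the remaining nodes $v$ in order, giving each the value that makes the tension on $\pi'(v)$ zero.
- **Step 2 (cancel).** For each seed $b\ne\ell$ in turn, let $g=\pi'(b)$. If one of the remaining potentials from Step 1, say $y$, has $\Delta_gy\ne0$, replace every other one, $x$, by $x-(\Delta_gx/\Delta_gy)\,y$, and discard $y$.
- **Step 3 (shift).** Take a remaining potential $w$ and set
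$$u'=u+\frac{c_e-\Delta_eu}{\Delta_ew}\,w. \tag{4}$$

All three steps run on the g-tree itself: they store numbers at the nodes of $D$ and read tensions on arcs of $T'$.

**Theorem 2** *For every pivot, Steps 1–3 find the potentials satisfying the complementary slackness conditions for $T'$, whether or not the potential of a predecessor of a stem node changes. Only the stem and its descendants are updated. The procedure uses $s$ sweeps and $O(s^2N)$ arithmetic operations.*

*Proof* When a sweep reaches a non-seed $v$, all its predecessors have values, and the coefficient of $v$ in the column of $\pi'(v)$ is nonzero. So Step 1 is well defined. Each $w^b$ has zero tension on $\pi'(v)$ for every non-seed $v\in V$: by construction if $v\in D$, and by (3) otherwise. The values at the seeds show that the $s$ potentials $w^b$ are linearly independent.

Step 2 preserves independence and the zero tensions already obtained. It adds zero tension on $\pi'(b)$ for every seed $b\neq\ell$, and it discards at most $s-1$ potentials. Hence there remains a potential $w\ne0$, vanishing outside $D$, with zero tension on all of $T'-e=T-f$.

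By (2), applied to $T'$, we have $\Delta_ew\ne0$. The shift (4) therefore gives $e$ the tension $c_e$, and it leaves the tension $c_g$ on each $g\in T-f$. This is (1) for $T'$.

Each sweep and each linear combination costs $O(N)$ operations. There are $s$ sweeps and $O(s^2)$ combinations. ∎

### 4.2 The number of sweeps

Theorem 2 holds for any list. A depth-first search supplies a good one.

**Corollary 1** *A list with $s\le J+1$ can be found in $O(N)$ time. If every loop in $D$ passes through $\ell$, this list has $s=1$, and the update takes $O(N)$ operations.*

*Proof* Search depth-first from $\ell$, moving from a node to those of which it is a predecessor. List $D$ by decreasing finishing time. A seed $b\ne\ell$ is then the head of a back edge, so it lies on a loop that avoids $\ell$. It also has two distinct predecessors, namely its search parent and the tail of that back edge. Hence $\pi'(b)$ is one of the $J$ assembly arcs. ∎

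When $s=1$, Step 2 is empty. If $e=(k,l)$ and $\ell=l$, the whole update is one sweep from $w_l=1$, followed by
$$u'=u+\frac{c_{k,l}+u_k-u_l}{1-w_k}\,w .$$
Feedback to $k$ appears only as the term $w_k$ in the denominator.

The proof of Venkateshan et al. (2007) takes for granted that a trial value at $\ell$ determines the other potentials by successive substitution along predecessor arcs. This is the case $s=1$. The next example shows that other cases occur.

## 5 Example problem

Take $P=J=3$, all $a_p=1$, and one customer $C$ with demand $7$. Suppliers $S_p$ and $S_{p+3}$ provide component $p$. The arcs $(r_p,S_{p+3})$ have lower bound $4$. All other lower bounds are $0$, and there are no upper bounds. Supplier–assembler and assembler–customer arcs cost $1$, artificial arcs cost $1000$, and the other arcs are free.

Here $N=31$. Let $T$ consist of the artificial arc $f=(0,C)$ and the 30 arcs
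$$(0,r_p),\quad (r_p,S_p),\quad (S_p,A_pr_p),\quad (S_{p+3},A_jr_p)\ (j\ne p),\quad (A_jr_p,B_jr_p),\quad h_j,\quad (A_j,C).$$
Let $e=(r_1,S_4)$. The ordinary arcs of $T-f$ form one tree containing $0$ and four other trees, with node sets
$$X_0=\{A_1,A_2,A_3,C\},\qquad X_p=\{S_{p+3}\}\cup\{A_jr_p,\,B_jr_p: j\ne p\}\quad(p=1,2,3).$$
A potential with zero tension on $T-f$ vanishes on the first tree and takes a constant value $x_i$ on $X_i$. The assembly arcs require
$$x_0=x_2+x_3=x_1+x_3=x_1+x_2,$$
so $(x_0,x_1,x_2,x_3)$ is a multiple of $(2,1,1,1)$. This potential has nonzero tension on both $f$ and $e$. Hence $T$ and $T'=T-f+e$ are bases.

**The pivot.** In the basic solution of $T$, each assembler makes $2$ units and $f$ carries $1$ unit. The potentials include $u_C=1000$ and $u_{S_4}=498$, so $e$ has reduced cost $-498$. Raising its flow by $\delta$ changes the outputs to $(2-\delta/2,\,2+\delta/2,\,2+\delta/2)$. The ratio test selects $f$, at $\delta=2$. This is therefore a regular, nondegenerate simplex pivot.

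**Substitution stalls.** The arc $(0,r_1)$ must be assigned to $r_1$, so $\ell=S_4$. A trial value at $S_4$ determines the potentials on $X_1$. Each assembly arc then still meets at least two undetermined trees, so no further potential can be found by substitution.

**The three steps.** Assign $h_1,h_2,h_3$ to $A_1,B_2r_3,B_3r_2$, respectively. Root $X_0,X_3,X_2$ at these three nodes and $X_1$ at $S_4$. List the trees in the order $X_1,X_0,X_2,X_3$, each from its root downwards. The seeds are $S_4$ and $A_1$. In the coordinates $(x_0,x_1,x_2,x_3)$, Step 1 gives
$$w^{S_4}=(0,1,-1,-1),\qquad w^{A_1}=(1,0,1,1).$$
Their tensions on $h_1$ are $2$ and $-1$, so Step 2 gives $w=w^{S_4}+2w^{A_1}=(2,1,1,1)$. Step 3 gives $u'=u-498w$. In particular, $u'_{S_4}=0$ and $u'_C=4$.

**Connectivity.** The example also rules out two other readings of "connected" in Theorem 1. If an assembly with all its arcs present simply joins all its nodes, then $T-f$ is connected and carries no circulation, yet it is not a basis. If an assembly connects one of $A_j,B_jr_1,\dots,B_jr_P$ to the root only after the other $P$ are connected, then the basis $T$ is not connected.

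## 6 Conclusion

A pivot in a manufacturing network changes the potentials by a multiple of any nonzero potential with zero tension on the retained arcs. Sweeps of the g-tree produce such a potential, and the entering arc fixes the multiple. This proves the three-step theorem for all pivots. The update takes linear time when every loop among the stem and its descendants passes through the first stem node. We have not determined whether linear time is possible for every pivot.
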